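# A Short Proof of the Distance Formula for Attainable Sets of Separable Max-Min Equations

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This note gives a short proof of the main theorem of Tharwat and Zimmermann [9, formula (15) and Theorem 4.10]. That theorem expresses the Chebyshev distance from a vector to the attainable set of a max-separable operator on a box. The terms of the operator are $\min(a_{ij},r_{ij}(x_j))$, with $r_{ij}$ continuous and strictly increasing. Three formulas are given in [9], each under its own assumption on the $a_{ij}$. We prove one formula for arbitrary $a_{ij}$ and check that it contains all three. One definition in [9] has an unspecified variable, whose reading is fixed in Section 4.

For fuzzy and (max, min)-linear equations such problems were treated e.g. in [4], [5], [6], [7]. The simplest earlier proof known to us is that of Baaj [1, Theorem 1], for $r_{ij}(y)=y$ with all data in $[0,1]$; see also [2], [3]. It starts from the residuation criterion of [4] and solves a parametric inequality by cases. The proof in [9] follows several parametric families of intervals through their possible mutual positions.

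Our proof needs no residuation, solubility criterion or parametric inequality. We write down an optimal point as a maximum of minima of optimal points for pairs of equations (Theorem 3.1). We then evaluate one pair by the distributive law (Lemma 4.1).

The max-min-max shape of the answer and the choice of one column for each row are taken from [9]. The compact form of the inner term appears, for the fuzzy case, in [1]. Taking a maximum of minima of solutions for pairs is a classical device, familiar from Helly's theorem on the line and from the lattice proof of the Stone–Weierstrass theorem [8].

## 2 Notations and Formulation of the Problem

Let $S=\{1,\dots,m\}$, $N=\{1,\dots,n\}$, and $I_j=[h_j,H_j]$ with real $h_j\le H_j$. The symbols $\vee$ and $\wedge$ denote maximum and minimum. Given continuous nondecreasing functions $f_{ij}:I_j\to\mathbb R$, put

$$R_i(x)=\max_{j\in N}f_{ij}(x_j),\qquad i\in S,\quad h\le x\le H. \tag{1}$$

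The operators of [9] are those with

$$f_{ij}(y)=a_{ij}\wedge r_{ij}(y), \tag{2}$$

where $a_{ij}\in\mathbb R$ and $r_{ij}:\mathbb R\to\mathbb R$ is continuous and strictly increasing. We assume (2) only from Section 4 on.

Fix $b\in\mathbb R^m$ (written $\hat b$ in [9]) and put $g_{ij}=f_{ij}-b_i$. The distance from $b$ to the attainable set $\{R(x):h\le x\le H\}$ is

$$t^{opt}=\min_{h\le x\le H}E(x),\qquad E(x)=\|R(x)-b\|=\max_{i\in S}\Big|\max_{j\in N}g_{ij}(x_j)\Big|. \tag{3}$$

Thus $E(x)\le t$ is soluble in the box exactly when $t\ge t^{opt}$. We want to find $t^{opt}$ and a point attaining it.

## 3 Properties of $t^{opt}$

Raising $x_j$ lifts row $i$ but may push row $k$ too high. The best compromise between these two rows has the value

$$c_{ikj}=\min_{y\in I_j}\ \max\big(0,\ g_{kj}(y),\ -g_{ij}(y)\big),\qquad i,k\in S,\ j\in N. \tag{4}$$

Let $y_{ikj}$ be any point at which this minimum is attained, and put

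$$T^{ij}=\max_{k\in S}c_{ikj},\qquad y_{ij}=\min_{k\in S}y_{ikj},\qquad \eta=0\vee\max_{k\in S,\,j\in N}g_{kj}(h_j). \tag{5}$$

For each $i\in S$ choose an index $j(i)$ minimizing $T^{ij}$ over $j\in N$.

**Theorem 3.1** *For continuous nondecreasing $f_{ij}$,*

$$t^{opt}=\eta\vee\max_{i\in S}\min_{j\in N}T^{ij}, \tag{6}$$

*and this value is attained at the point*

$$x^{opt}_j=\max\big(\{h_j\}\cup\{y_{ij}: i\in S,\ j(i)=j\}\big),\qquad j\in N. \tag{7}$$

**Proof:** Let $t$ be the right-hand side of (6), and let $h\le x\le H$. For all $k,j$ we have $E(x)\ge 0\vee g_{kj}(x_j)$, so $E(x)\ge\eta$ by monotonicity. Given $i$, take $j$ attaining the maximum in $R_i(x)$. Then also $E(x)\ge-g_{ij}(x_j)$, so $E(x)\ge c_{ikj}$ for every $k$. Hence $E(x)\ge t$.

Conversely, $y_{ij}$ is at most every $y_{ikj}$ and equals one of them. These two facts give, respectively,

$$g_{kj}(y_{ij})\le T^{ij}\ \text{ for all }k,\qquad g_{ij}(y_{ij})\ge-T^{ij}. \tag{8}$$

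Moreover $T^{ij}\le t$ when $j=j(i)$. Since $x^{opt}_j$ is either $h_j$ or some $y_{ij}$ with $j=j(i)$, we get $g_{kj}(x^{opt}_j)\le t$ for all $k,j$. For each $i$ and $j=j(i)$ we have $x_j^{opt}\ge y_{ij}$, so $g_{ij}(x^{opt}_j)\ge-t$. Hence $E(x^{opt})\le t$. □

**Remark 1:** Formula (15) of [9] is stated through the thresholds $t\ge0$ at which the sets $V_j(t)$ and $V_j(t)\cap W_{ij}(t)$ become nonempty, where

$$V_j(t)=\{y\in I_j: g_{kj}(y)\le t\text{ for all }k\},\qquad W_{ij}(t)=\{y\in I_j:g_{ij}(y)\ge-t\}.$$

A nonempty $V_j(t)$ contains $h_j$, so the largest threshold of the first kind is $\eta$. By (4) and (8), the threshold of the second kind is $T^{ij}$. Thus (6) is that formula.

## 4 Properties of $c_{ikj}$

Assume (2). As in [9], put

$$\eta^{kj}=0\vee g_{kj}(h_j),\qquad \tau^{ij}=\max\big(0,\ b_i-a_{ij},\ b_i-r_{ij}(H_j)\big), \tag{9}$$

and define $\eta_{ikj}$ by

$$r_{kj}^{-1}(b_k+\eta_{ikj})=r_{ij}^{-1}(b_i-\eta_{ikj}). \tag{10}$$

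For fixed $i,k,j$ we abbreviate

$$\alpha=a_{kj}-b_k,\qquad p(y)=r_{kj}(y)-b_k,\qquad q(y)=b_i-r_{ij}(y),\qquad e=\eta_{ikj}.$$

Equation (10) says that $p(z)=q(z)=e$ for some $z\in\mathbb R$. Since $p$ strictly increases and $q$ strictly decreases, there is at most one such crossing. If there is none, we set $e=-\infty$.

**Lemma 4.1** *Under (2), for all $i,k\in S$ and $j\in N$,*

$$c_{ikj}=\tau^{ij}\vee\eta^{kj}\vee\big((a_{kj}-b_k)\wedge\eta_{ikj}\big).$$

**Proof:** First,

$$\min_{I_j}\,(p\vee q)=p(h_j)\vee q(H_j)\vee e. \tag{11}$$

Indeed, each of the three numbers is a lower bound for $p\vee q$ on $I_j$; for $e$, note that $p\ge e$ to the right of $z$ and $q\ge e$ to the left. One of the bounds is attained: at $h_j$ if $p(h_j)\ge q(h_j)$, at $H_j$ if $p(H_j)\le q(H_j)$, and otherwise at the crossing in $I_j$ given by the intermediate value theorem.

The function minimized in (4) is the maximum of the constant $0\vee(b_i-a_{ij})$ and the function

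$$(\alpha\wedge p)\vee q=(\alpha\vee q)\wedge(p\vee q). \tag{12}$$

By (11) and distributivity, the minimum of (12) over $I_j$ is

$$\big(\alpha\vee q(H_j)\big)\wedge\big(p(h_j)\vee q(H_j)\vee e\big)=q(H_j)\vee\big(\alpha\wedge p(h_j)\big)\vee(\alpha\wedge e).$$

Since $\alpha\wedge p(h_j)=g_{kj}(h_j)$, restoring the constant gives the assertion. □

**Theorem 4.1** *Under (2), for arbitrary real $a_{ij}$,*

$$t^{opt}=\max_{i\in S}\min_{j\in N}\max_{k\in S}\theta_{ikj},\qquad \theta_{ikj}=\eta\vee\tau^{ij}\vee\big((a_{kj}-b_k)\wedge\eta_{ikj}\big). \tag{13}$$

**Proof:** Since $\eta^{kj}\le\eta$, Lemma 4.1 gives $\theta_{ikj}=\eta\vee c_{ikj}$. Substitute this in (6). □

**Remark 2:** If $r_{ij}(y)=y$, $I_j=[0,1]$ and $a_{ij},b_i\in[0,1]$, then $\eta=0$, $\tau^{ij}=0\vee(b_i-a_{ij})$ and $\eta_{ikj}=(b_i-b_k)/2$. In this case (13) is [1, Theorem 1].

The distance formula is now proved. It remains to match it with the notation of [9], where $\theta_{ikj}$ is written out by cases. Put $d=\eta\vee\tau^{ij}$, so that $\theta_{ikj}=d\vee(\alpha\wedge e)$. Definitions (11)–(13) of [9], with $\eta$ in place of $\eta^{ij}$ as prescribed there before (14), are

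$$\xi_{ikj}=\begin{cases}e&\text{if } d<e<\alpha\wedge q(h_j),\\ \alpha&\text{if } p^{-1}(t)\le q^{-1}(t)<H_j,\\ d&\text{otherwise,}\end{cases}$$

$$\zeta_{ikj}=\begin{cases}e&\text{if } d<e<p(H_j)\wedge q(h_j),\\ d&\text{otherwise,}\end{cases}\qquad\qquad \gamma_{ikj}=d.$$

The variable $t$ in the second test for $\xi_{ikj}$ is left unspecified in [9]. We read that test as follows: $\alpha>d$, and for $t=\alpha$ both inverse values exist and satisfy the stated inequalities. The proof below shows that this gives $\xi_{ikj}=\eta\vee c_{ikj}$. That is the least $t\ge\eta$ for which $g_{kj}(y)\le t$ and $g_{ij}(y)\ge-t$ have a common solution in $I_j$, which is the role assigned to $\xi_{ikj}$ by the generalized form of [9, Theorem 4.4].

One cannot take $t=t^{opt}$ in the test. For the soluble equation $2\wedge y=1$ on $[0,2]$, that choice would give the distance $1$.

**Corollary 4.1** ([9, Theorem 4.10]) *Assume (2), and read $\xi_{ikj}$ as above.*

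1. *If $r_{ij}(h_j)\le a_{ij}\le r_{ij}(H_j)$ for all $i,j$, then $t^{opt}=\max_i\min_j\max_k\xi_{ikj}$.*
2. *If $r_{ij}(H_j)\le a_{ij}$ for all $i,j$, then $t^{opt}=\max_i\min_j\max_k\zeta_{ikj}$.*
3. *If $a_{ij}\le r_{ij}(h_j)$ for all $i,j$, then $t^{opt}=\max_i\min_j\max_k\gamma_{ikj}$.*

**Proof:** We check that each inner term equals $\theta_{ikj}$. Always $\alpha\wedge p(h_j)\le d$ and $q(H_j)\le d$. Therefore

$$\alpha\wedge e>d\quad\Longrightarrow\quad p(h_j)\vee q(H_j)\le d,\quad h_j<z<H_j,\quad e<p(H_j)\wedge q(h_j). \tag{14}$$

1. By (14), the first test for $\xi_{ikj}$ means $d<e<\alpha$. The second means $d<\alpha\le e$. Indeed, if $d<\alpha\le e$, then (14) and continuity give $p^{-1}(\alpha)\le z\le q^{-1}(\alpha)<H_j$. Conversely, if $u=p^{-1}(\alpha)\le v=q^{-1}(\alpha)$, then $p(u)\le q(u)$ and $p(v)\ge q(v)$, so there is a crossing in $[u,v]$ and $e\ge\alpha$. Hence $\xi_{ikj}=d\vee(\alpha\wedge e)$.

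2. Here $p(H_j)\le\alpha$. If the test for $\zeta_{ikj}$ holds, then $d<e<\alpha$ and $\theta_{ikj}=e$. If it fails, then $\theta_{ikj}=d$ by (14).

3. Here $\alpha=\alpha\wedge p(h_j)\le d$, so $\theta_{ikj}=d$. □

## 5 Algorithm for Calculating $t^{opt}$ and $x^{opt}$

For operators of the form (2), the proofs give the following procedure.

**Step 1:** Compute $\eta$, $\eta^{kj}$, $\tau^{ij}$ and $\eta_{ikj}$ from (5), (9) and (10).

**Step 2:** Compute $c_{ikj}$ by Lemma 4.1. Then obtain $T^{ij}$, $j(i)$ and $t^{opt}$ from (5) and (6).

**Step 3:** For $i,k\in S$ and $j=j(i)$, let $w$ be the point found in the proof of (11). Take $y_{ikj}=H_j$ if $\alpha\le p(w)\vee q(w)$, and $y_{ikj}=w$ otherwise. This choice minimizes (12), and hence attains (4).

**Step 4:** Form $y_{ij(i)}$ and $x^{opt}$ by (5) and (7).

### Example

On $0\le x_1,x_2\le4$ consider

$$\max\big(6\wedge2x_1,\ 2\wedge(x_2+3)\big)=7,\qquad \max\big(5\wedge x_1,\ 3\wedge x_2\big)=1.$$

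Since $a_{12}<r_{12}(h_2)$ and $a_{21}>r_{21}(H_1)$, none of the three hypotheses of Corollary 4.1 holds, but Theorem 4.1 applies. All $\eta^{kj}$ and $\eta_{iij}$ vanish, while $\eta_{121}=-\eta_{211}=5/3$ and $\eta_{122}=-\eta_{212}=3/2$. Further,

$$[\tau^{ij}]=\begin{bmatrix}1&5\\0&0\end{bmatrix},\qquad [T^{ij}]=\begin{bmatrix}5/3&5\\0&0\end{bmatrix},\qquad t^{opt}=\frac53.$$

With $j(1)=1$ and $j(2)=2$ we get $y_{11}=\min(4,8/3)$ and $y_{22}=\min(4,1)$. Thus $x^{opt}=(8/3,\,1)$, and $R(x^{opt})=(16/3,\,8/3)$ lies at distance $5/3$ from $b=(7,1)$.
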